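\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linktocpage=true]{hyperref}

\newtcolorbox{resultbox}{top=1pt,right=1pt,left=1pt,bottom=1pt,colback=white,boxrule=0.5pt}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\Bias}{Bias}
\newcommand{\I}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}

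\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Simultaneous Quantum Hypothesis Testing]{Simultaneous Quantum Hypothesis Testing:\\
Selection Bounds and Near-Optimal Shadow Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many copies of a quantum state are needed to answer $M$ incompatible questions about it at once.
We prove that the acceptance probabilities of any $M$ two-outcome measurements on a $d$-dimensional system can all be estimated within $\eps$ from
$O\big(\eps^{-2}\log M\cdot\log^3(2+\eps^{-1}\log d)\big)$ copies.
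Together with Aaronson's lower bound [SIAM J.~Comput.~49 (2020)] and full state tomography, this determines the sample complexity of shadow tomography, for all values of the parameters, up to a polynomial in $\log\log d$ and $\log(1/\eps)$.
The best previous general bounds exceeded the classical rate $\eps^{-2}\log M$ by a factor of $\log M$ or of $\eps^{-1}\sqrt{\log d}$.
The result extends to infinite-dimensional systems of bounded energy, and it shows that arbitrary quantum hypothesis tests can be carried out together at nearly the cost of the classical union bound.

The proof reduces uniform estimation to the selection of a single observable under an arbitrary penalty.
We show that such a selection can be made at the classical rate in every dimension, and that each selection halves the relative-entropy cost of the remaining estimation problem.
\end{abstract}

\maketitle
\tableofcontents

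\section{Introduction}\label{sec:introduction}

In classical statistics, one sample can serve many purposes.
If each of $M$ questions can be answered reliably from $s$ observations, then the union bound shows that $O(s\log M)$ observations answer all of them.
For quantum data this argument is unavailable, because different questions call for different measurements and a measurement disturbs the sample.

When the questions ask which one of $M$ given states $\rho_1,\dots,\rho_M$ was prepared, the classical conclusion is nevertheless true.
Following the quantum Chernoff bound \cite{ACM07} and its extension to many hypotheses by Li \cite{Li16}, Cheng and Liu \cite{CL26} proved the pairwise bound conjectured by Audenaert and Mosonyi \cite{AM14}; the optimal constant was then found by Lee and Lami \cite{LL26}.
By \cite[Theorem~3.1]{CL26}, the error probability with $n$ copies is at most $4(M-1)\e^{-nC}$ in every dimension, where $C$ is the least pairwise Chernoff distance.
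So $M$ hypotheses cost a factor of order $\log M$ more than two.
The proof in \cite{CL26} applies the quantum union bound \cite{Gao15}, which controls a sequence of measurements whose outcomes are nearly certain.

The situation changes if the $M$ questions are unrelated.
The unknown state may then be a borderline case for many of them.
Measuring those questions gives random outcomes and can destroy the answers to the others.
The basic form of this problem is Aaronson's \emph{shadow tomography} \cite{Aar20}.
We are given operators $0\le E_1,\dots,E_M\le\I$ on $\mathbb C^d$ and $n$ copies of an unknown state $\rho$, and we must output numbers $\hat p_1,\dots,\hat p_M$ such that
\begin{align}\label{eq:shadow}
\Pr\Big[\max_{1\le j\le M}\big|\hat p_j-\Tr[E_j\rho]\big|\le\eps\Big]\ge\frac23 .
\end{align}
Let $n^\star(M,d,\eps)$ be the least $n$ that suffices for every list $(E_j)$ and every $\rho$.
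For commuting $E_j$, $O(\eps^{-2}\log M)$ copies are enough.
Aaronson proved the lower bound $n^\star=\Omega(\eps^{-2}\min\{d^2,\log M\})$, and the term $d^2$ is attained by full tomography \cite{OW16}.

The term $\log M$ has been approached by a long sequence of upper bounds, collected in Table~\ref{table:history}.
The protocols of \cite{Aar20,BO21} correct a hypothesis state one observable at a time, and pay for the $O(\eps^{-2}\log d)$ corrections required by online learning \cite{ACHKN19}.
Chen, O'Donnell, Pelecanos, and Wright \cite{COPW26} lowered the dimension dependence to $\sqrt{\log d}$.
Dimension-free bounds first grew like $\sqrt M$, up to logarithms \cite{Sin25,COPW26}.
Polylogarithmic ones were obtained by Jeronimo, Huang, and Liu \cite{JHL26} and by Grewal, Pelecanos, Spilecki, Tang, and Wright \cite{GPSTW26}; the bound in \cite{JHL26} is $O(\eps^{-2}\log^2M)$.
The classical rate itself was known in special regimes, such as $\eps=O(1/d)$ \cite{CLL24,PSW25}.
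In the standard example of exponentially many measurements on $q$ qubits, these results leave a polynomial gap, between $q$ and $q^{3/2}$.
This leads to the question studied here:
\begin{align}\label{eq:Question}\tag{Q}
\textit{Can $M$ arbitrary quantum tests be performed together at essentially the classical cost $\log M$?}
\end{align}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
Reference & Number of copies & $d=2^q$, $M=2^{\Theta(q)}$, fixed $\eps$\\
\midrule
Aaronson \cite{Aar20} & $\widetilde O(\eps^{-4}\log^4M\,\log d)$ & $\widetilde O(q^5)$\\
Aaronson--Rothblum \cite{AR19} & $\widetilde O(\eps^{-8}\log^2M\,\log^2 d)$ & $\widetilde O(q^4)$\\
B\u{a}descu--O'Donnell \cite{BO21} & $\widetilde O(\eps^{-4}\log^2M\,\log d)$ & $\widetilde O(q^3)$\\
Jeronimo--Huang--Liu \cite{JHL26} & $O(\eps^{-2}\log^2M)$ & $O(q^2)$\\
Chen et al.\ \cite{COPW26} & $O(\eps^{-3}\log M\,\sqrt{\log d})$ & $O(q^{3/2})$\\
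Corollary~\ref{cor:shadow} & $O(\eps^{-2}\log M\cdot\ell^3)$ & $O(q\log^3q)$\\
\midrule
Lower bound \cite{Aar20} & $\Omega(\eps^{-2}\min\{d^2,\log M\})$ & $\Omega(q)$\\
\bottomrule
\end{tabular}
\medskip
\caption{Shadow tomography at constant confidence. Here $\ell=\log(2+\eps^{-1}\log d)$, and $\widetilde O$ hides logarithms of its argument, including powers of $\ell$.}
\label{table:history}
\end{table}

Our first main result answers \eqref{eq:Question} positively, up to a factor that is doubly logarithmic in the dimension and logarithmic in the accuracy.
With $\ell\coloneqq\log(2+\eps^{-1}\log d)$, we prove (Theorem~\ref{thm:uniform} and Corollary~\ref{cor:shadow}):
\begin{resultbox}
\begin{align}\label{eq:main0}
n^\star(M,d,\eps)=O\left(\frac{\log M}{\eps^2}\cdot\ell^{\,3}\right).
\end{align}
\end{resultbox}
\noindent Hence Aaronson's lower bound is tight within a factor $O(\ell^3)$ for all $M$, $d$, and $\eps$.
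The dimension enters only through a bound $R$ on the relative entropy between $\rho$ and a fixed reference state.
The same result therefore holds for infinite-dimensional systems under an energy constraint, with $R$ in place of $\log d$.

It follows that any $M$ hypothesis tests, each of which needs $s$ copies when performed alone, can be performed together with (Theorem~\ref{thm:tests})
\begin{resultbox}
\begin{align}\label{eq:tests0}
O\big(s\log M\cdot\log^3(2+s\log d)\big)\quad\text{copies.}
\end{align}
\end{resultbox}
\noindent The hypotheses may be composite, and the state may satisfy neither hypothesis in any number of the tests.
The same holds for estimators of linear or nonlinear functionals of the state.

\medskip
Our second main result is the mechanism behind \eqref{eq:main0}.
Let $\cO$ be a family of observables of norm at most one, and let $c$ be a known penalty function on the convex hull of $\pm\cO$.
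In \emph{penalized selection}, we measure $m$ copies of $\rho$ and output one observable $H$ in this hull, aiming to maximize $\Tr[\rho H]-c(H)$.
Let $\Reg_m^\star$ be the optimal expected regret for the hardest penalty, and let $\Est_n^\star$ be the optimal expected error in estimating all of $\cO$ uniformly from $n$ copies.
Uniform estimation solves every selection problem.
We show that the converse holds for every family $\cO$, with few repetitions (Theorems~\ref{thm:selection} and~\ref{thm:reduction}):
\begin{resultbox}
\begin{align}\label{eq:reduction0}
\Est^\star_{Lm}\le 2L\cdot\Reg_m^\star+\sqrt{2^{1-L}\log d}\quad\text{for all }L\ge1,
\qquad\text{and}\qquad
\Reg_m^\star\le\sqrt{\frac{2\log(2|\cO|)}{m}} .
\end{align}
\end{resultbox}
\noindent The second inequality is free of the dimension and of the penalty.
Taking $L$ of order $\ell$ gives \eqref{eq:main0}.

The selection bound builds on the information-theoretic analyses in \cite[Appendix~A]{COPW26} and \cite[Section~4]{JHL26}.
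Our observation is that a measurement which reproduces the prior distribution handles every penalty at no cost.
We choose the penalty to be a free energy.
One selection then returns a whole Hamiltonian, which corrects the hypothesis state in many directions at once, and $O(\ell)$ such corrections replace the $O(\eps^{-2}\log d)$ corrections of online learning.
Remarks~\ref{rem:selection} and~\ref{rem:proximal} describe the earlier ideas that we use.

We do not remove the factor $\ell^3$, and the dimension-free bound of \cite{JHL26} is the better one when $\log M=o(\ell^3)$.
As in \cite{JHL26}, the observables are given in advance, the measurements are collective, and no claim is made about computational efficiency.

\medskip
Section~\ref{sec:notation} fixes notation and defines the two tasks.
The selection bound is proved in Section~\ref{sec:selection} and the reduction in Section~\ref{sec:reduction}.
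Section~\ref{sec:shadow} combines them to treat shadow tomography and simultaneous testing.
Section~\ref{sec:infinite} covers infinite families of observables and measurements that do not depend on the family.
Appendix~\ref{sec:tangent} proves the trace inequality used in Section~\ref{sec:selection}.

\section{Notation and Preliminaries}\label{sec:notation}

Logarithms are natural unless a base is shown.
Hilbert spaces are finite-dimensional, except in Section~\ref{sec:shadow}.
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $Y^0$ for the support projection of $Y\ge0$.
All measurements (POVMs) have finitely many outcomes.

For $X,Y\ge0$ with $\supp X\subseteq\supp Y$, not necessarily normalized, let
\begin{align}
D(X\Vert Y)\coloneqq\Tr\big[X(\log X-\log Y)\big],
\end{align}
with logarithms taken on the supports.
For Hermitian $X$ supported in $\supp Y$, the derivative of the logarithm at $Y$ in the direction $X$ is
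\begin{align}\label{eq:Dlog}
\cD_Y(X)\coloneqq\int_0^\infty(Y+t\I)^{-1}X(Y+t\I)^{-1}\,\dd t .
\end{align}
The map $\cD_Y$ is linear and positive, and it satisfies
\begin{align}\label{eq:Dlog_properties}
\Tr[X'\,\cD_Y(X)]=\Tr[X\,\cD_Y(X')],\qquad \cD_Y(Y)=Y^0 .
\end{align}

A joint state of a classical label $J$ and a quantum system $\sC$ is a finite family $A_j\ge0$ whose sum $A$ has unit trace.
Its conditional entropy is
\begin{align}\label{eq:conditional}
S(J|\sC)=-\sum_jD(A_j\Vert A)\ge0,
\end{align}
where the inequality follows from $A_j\le A$ and the operator monotonicity of the logarithm.
The conditional mutual information is $I(J;\sB|\sC)\coloneqq S(J|\sC)-S(J|\sC\sB)$.

\begin{fact}[Standard tools]\label{fact:standard}
We use the following results; see \cite{Wil17} for the first two.
\begin{enumerate}[(i)]
\item\label{item:convex} (Relative entropy) $D$ is jointly convex and homogeneous of degree one. It does not increase under quantum channels.
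\item\label{item:Pinsker} (Pinsker's inequality) $\|\tau-\sigma\|_1^2\le2D(\tau\Vert\sigma)$ for density operators $\tau,\sigma$.
\item\label{item:Hoeffding} (Hoeffding's lemma \cite{Hoe63}) A random variable $V\in[-w,w]$ satisfies $\log\E\,\e^{tV}\le t\,\E V+t^2w^2/2$ for all real $t$.
\item\label{item:minimax} (Minimax theorem \cite{Sio58}) Let $\mathcal X,\mathcal Y$ be convex subsets of normed spaces, with $\mathcal X$ compact. If $f(x,y)$ is continuous and convex in $x$, and continuous and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.
\end{enumerate}
\end{fact}

Throughout, $\cO$ is a nonempty compact set of Hermitian operators of norm at most one.
We put
\begin{align}\label{eq:seminorm}
\cK\coloneqq\conv(\cO\cup-\cO),\qquad
\|X\|_{\cO}\coloneqq\max_{O\in\cO}\big|\Tr[XO]\big|=\max_{H\in\cK}\Tr[XH]
\end{align}
for Hermitian $X$.
This is a seminorm, and $\|X\|_\cO\le\|X\|_1$.

\begin{definition}[Uniform estimation and penalized selection]\label{defn:tasks}
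Let $\cS$ be a nonempty set of density operators.
The optimal \emph{uniform estimation error} is
\begin{align}
\Est_n^\star(\cO\,|\,\cS)\coloneqq\inf\,\sup_{\rho\in\cS}\E\,\|\hat\rho-\rho\|_\cO ,
\end{align}
where the infimum is over measurements on $\rho^{\otimes n}$ whose outcomes $\hat\rho$ are density operators.
For a continuous penalty $c\colon\cK\to\mathbb R$, the \emph{regret} of $H\in\cK$ is
\begin{align}\label{eq:regret}
\reg_c(\rho,H)\coloneqq\max_{G\in\cK}\big\{\Tr[\rho G]-c(G)\big\}-\big(\Tr[\rho H]-c(H)\big).
\end{align}
The optimal \emph{selection regret} is
\begin{align}
\Reg_m^\star(\cO\,|\,\cS)\coloneqq\sup_c\,\inf\,\sup_{\rho\in\cS}\E\,\reg_c(\rho,\hat H),
\end{align}
where the infimum is over measurements on $\rho^{\otimes m}$ with outcomes $\hat H\in\cK$.
The measurement may depend on $c$, but not on $\rho$.
\end{definition}

\section{Penalized Selection and One-Shot Bounds}\label{sec:selection}

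We first treat a state drawn from a known prior, and remove the prior afterwards.
A \emph{finite prior} consists of finitely many states $\rho_\theta$ with probabilities $\mu(\theta)>0$.

\begin{definition}[Resampling measurement]\label{defn:resampling}
Given a finite prior and $k\ge0$, let $A^{(k)}\coloneqq\sum_\theta\mu(\theta)\rho_\theta^{\otimes k}$ and
\begin{align}\label{eq:PGM}
\Lambda_\theta^{(k)}\coloneqq\mu(\theta)\,\cD_{A^{(k)}}\big(\rho_\theta^{\otimes k}\big)+\mu(\theta)\big(\I-(A^{(k)})^0\big).
\end{align}
By \eqref{eq:Dlog_properties}, these operators form a POVM.
The \emph{$m$-copy resampling measurement} draws $k$ uniformly from $\{0,\dots,m-1\}$, applies $\{\Lambda^{(k)}_\theta\}_\theta$ to the first $k$ copies, and reports the outcome $\hat\theta$.
Its \emph{bias} on $\cO$ is
\begin{align}\label{eq:bias}
\Bias_m(\cO)\coloneqq\sup\ \E\,\Tr\big[\rho_\theta\big(H(\theta)-H(\hat\theta)\big)\big],
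\end{align}
where $\theta\sim\mu$, the outcome $\hat\theta$ is obtained from $\rho_\theta^{\otimes m}$, and the supremum is over all finite priors and all maps $\theta\mapsto H(\theta)\in\cK$.
\end{definition}

\begin{theorem}[Selection bound]\label{thm:selection}
For all $\cO$, $\cS$, and $m\ge1$,
\begin{align}\label{eq:selection1}
\Reg_m^\star(\cO\,|\,\cS)\le\Bias_m(\cO).
\end{align}
If $\cO$ has at most $M$ elements, then
\begin{align}\label{eq:selection2}
\Bias_m(\cO)\le\sqrt{\frac{2\log(2M)}{m}} .
\end{align}
\end{theorem}

\begin{remark}[Comparisons]\label{rem:selection}
The POVM \eqref{eq:PGM} is the integral pretty-good measurement of Beigi and Tomamichel \cite{BT24}, which also appears in \cite[Section~4]{CL26}.
Selecting the best of $M$ observables by a minimax and information-theoretic argument is treated in \cite[Appendix~A]{COPW26}.
Jeronimo, Huang, and Liu \cite[Section~4]{JHL26} use the measurement of Definition~\ref{defn:resampling}, written as an average of rotated Petz maps.
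They note that it preserves the prior, and they derive a bias bound of order $\sqrt{(\log M)/m}$ from universal recovery maps \cite{JRSWW18}.
Thus \eqref{eq:selection2} is in substance due to these works.
We give a direct proof from joint convexity, with an explicit constant.
The addition needed for Section~\ref{sec:reduction} is \eqref{eq:selection1}, which holds on the whole convex hull and for every penalty.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
Fix a continuous penalty $c$.

\medskip
\noindent\textbf{Step 1: Cancellation of the Penalty.}
Fix a finite prior on $\cS$.
For every $k$ and every label $\theta'$, \eqref{eq:Dlog_properties} gives
\begin{align}
\Tr\big[A^{(k)}\Lambda^{(k)}_{\theta'}\big]
=\mu(\theta')\Tr\big[\rho_{\theta'}^{\otimes k}\,(A^{(k)})^0\big]=\mu(\theta').
\end{align}
So $\hat\theta$ has the same distribution as $\theta$.
Let $H(\theta)$ maximize $\Tr[\rho_\theta H]-c(H)$ over $\cK$, and output $H(\hat\theta)$.
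Since $\E\,c(H(\hat\theta))=\E\,c(H(\theta))$, we obtain
\begin{align}\label{eq:Bayes_regret}
\E\,\reg_c\big(\rho_\theta,H(\hat\theta)\big)
=\E\,\Tr\big[\rho_\theta\big(H(\theta)-H(\hat\theta)\big)\big]\le\Bias_m(\cO).
\end{align}

\medskip
\noindent\textbf{Step 2: Removal of the Prior.}
Let $\kappa>0$.
By compactness, there is a finite set $\cK_\kappa\subseteq\cK$ such that every $H\in\cK$ has some $H'\in\cK_\kappa$ with $\|H-H'\|+|c(H)-c(H')|\le\kappa$.
Rounding the output of Step~1 to $\cK_\kappa$ adds at most $\kappa$ to the regret.

The $m$-copy POVMs indexed by $\cK_\kappa$ form a compact convex set.
The finitely supported probability distributions on $\cS$ form a convex set, which we equip with the $\ell_1$ norm.
The expected regret is affine and continuous in each of these two arguments.
Fact~\ref{fact:standard}\ref{item:minimax} therefore gives one POVM whose expected regret is at most $\Bias_m(\cO)+\kappa$ for every finite prior, and in particular for every $\rho\in\cS$.
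As $\kappa$ and $c$ were arbitrary, \eqref{eq:selection1} follows.

\medskip
\noindent\textbf{Step 3: Bias Estimate.}
If $|\cO|\le M$, then $\cK$ is the convex hull of at most $2M$ operators of norm at most one.
Hence \eqref{eq:selection2} is the case $N=2M$, $w=1$ of Proposition~\ref{prop:bias} below.
\end{proof}

\begin{proposition}[Bias on a polytope]\label{prop:bias}
Let $W_1,\dots,W_N$ be Hermitian operators of norm at most $w>0$.
For every finite prior and every map $\theta\mapsto H(\theta)\in\conv\{W_1,\dots,W_N\}$, the $m$-copy resampling measurement satisfies
\begin{align}
\Big|\E\,\Tr\big[\rho_\theta\big(H(\theta)-H(\hat\theta)\big)\big]\Big|\le w\sqrt{\frac{2\log N}{m}} .
\end{align}
\end{proposition}

\begin{proof}
Write $H(\theta)=\sum_jp(j|\theta)W_j$ for probability vectors $p(\cdot|\theta)$.
Introduce a label $J$ drawn from $p(\cdot|\theta)$.
Although $H(\theta)$ may range over many values, $J$ has entropy at most $\log N$.
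The joint state of $J$ and the first $k$ copies $\sB_1,\dots,\sB_k$ is
\begin{align}
A_j^{(k)}\coloneqq\sum_\theta\mu(\theta)\,p(j|\theta)\,\rho_\theta^{\otimes k},\qquad \sum_jA_j^{(k)}=A^{(k)}.
\end{align}
Put $I_k\coloneqq I(J;\sB_{k+1}|\sB_1\cdots\sB_k)$.
The sum of these quantities telescopes, so \eqref{eq:conditional} gives
\begin{align}\label{eq:telescope}
\sum_{k=0}^{m-1}I_k=S(J)-S(J|\sB_1\cdots\sB_m)\le\log N .
\end{align}

Let $\E_k$ denote expectation conditioned on the choice of $k$.
By the definition of $A_j^{(k+1)}$,
\begin{align}\label{eq:true_mean}
\E_k\Tr[\rho_\theta H(\theta)]=\sum_j\Tr\big[A_j^{(k+1)}(\I\otimes W_j)\big].
\end{align}
The second term of \eqref{eq:PGM} vanishes on each $\rho_\theta^{\otimes k}$.
The linearity of $\cD_{A^{(k)}}$ then gives
\begin{align}
\E_k\Tr[\rho_\theta H(\hat\theta)]
&=\sum_{\theta,\theta',j}\mu(\theta)\Tr\big[\rho_\theta^{\otimes k}\Lambda^{(k)}_{\theta'}\big]\,p(j|\theta')\Tr[\rho_\theta W_j]\notag\\
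&=\sum_j\Tr\Big[A^{(k+1)}\Big(\cD_{A^{(k)}}\big(A^{(k)}_j\big)\otimes W_j\Big)\Big].\label{eq:resampled_mean}
\end{align}
Apply Lemma~\ref{lem:one-shot} below with $\sC=\sB_1\cdots\sB_k$, $\sB=\sB_{k+1}$, and $\Omega_j=A_j^{(k+1)}$.
It shows that \eqref{eq:true_mean} and \eqref{eq:resampled_mean} differ by at most $w\sqrt{2I_k}$.
Average over $k$, and use the concavity of the square root together with \eqref{eq:telescope}.
\end{proof}

\begin{lemma}[One-shot bound]\label{lem:one-shot}
Let $(\Omega_j)_j$ be a joint state of a label $J$ and a system $\sC\sB$.
Put $\Omega=\sum_j\Omega_j$, $A_j=\Tr_\sB\Omega_j$, and $A=\sum_jA_j$.
For Hermitian operators $W_j$ on $\sB$ of norm at most $w>0$, let
\begin{align}
a\coloneqq\sum_j\Tr\big[\Omega_j(\I\otimes W_j)\big],\qquad
\hat a\coloneqq\sum_j\Tr\big[\Omega\big(\cD_A(A_j)\otimes W_j\big)\big].
\end{align}
Then
\begin{align}
(a-\hat a)^2\le2w^2\,I(J;\sB|\sC).
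\end{align}
\end{lemma}

\begin{proof}
Labels with $\Omega_j=0$ may be discarded.
Let $G_j>0$ be operators on $\sB$.
We use the tangent inequality, Proposition~\ref{prop:tangent} in Appendix~\ref{sec:tangent}, with
\begin{align}
X\leftarrow A_j\otimes G_j,\qquad Y\leftarrow A\otimes\I,\qquad X'\leftarrow\Omega_j,\qquad Y'\leftarrow\Omega .
\end{align}
Its support conditions hold because $A_j\le A$, and because any $\Gamma\ge0$ on $\sC\sB$ is supported in the support of $(\Tr_\sB\Gamma)\otimes\I$.
We have
\begin{align}
\Tr\big[X'(\log X-\log Y)\big]&=D(A_j\Vert A)+\Tr\big[\Omega_j(\I\otimes\log G_j)\big],\\
\cD_Y(X)&=\cD_A(A_j)\otimes G_j .
\end{align}
Summing the resulting inequalities over $j$ and using \eqref{eq:conditional}, we get
\begin{align}
I(J;\sB|\sC)&=\sum_j\big(D(\Omega_j\Vert\Omega)-D(A_j\Vert A)\big)\notag\\
&\ge\sum_j\Tr\big[\Omega_j(\I\otimes\log G_j)\big]+1-\sum_j\Tr\big[\Omega\big(\cD_A(A_j)\otimes G_j\big)\big].\label{eq:variational}
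\end{align}
For real $t$, choose
\begin{align}
G_j=\frac{\e^{tW_j}}{Z(t)},\qquad Z(t)\coloneqq\sum_j\Tr\big[\Omega\big(\cD_A(A_j)\otimes\e^{tW_j}\big)\big].
\end{align}
Then \eqref{eq:variational} reads $I(J;\sB|\sC)\ge ta-\log Z(t)$.

The operators $\cD_A(A_j)$ form a POVM on $\supp A$.
Measure it on the system $\sC$ of $\Omega$, and on outcome $j$ measure $W_j$ on $\sB$.
The result is a random variable in $[-w,w]$ with mean $\hat a$ and moment generating function $Z$.
By Fact~\ref{fact:standard}\ref{item:Hoeffding},
\begin{align}
I(J;\sB|\sC)\ge t(a-\hat a)-\frac{t^2w^2}{2}.
\end{align}
The choice $t=(a-\hat a)/w^2$ gives the claim.
\end{proof}

\section{Uniform Estimation and Entropy Halving}\label{sec:reduction}

We now show that uniform estimation needs only a few selections, whatever the family of observables.

\begin{theorem}[Reduction to selection]\label{thm:reduction}
Let $\sigma_0>0$ be a density operator, and let $R>0$ satisfy $D(\rho\Vert\sigma_0)\le R$ for all $\rho\in\cS$.
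Then, for every $\cO$ and all integers $L,m\ge1$,
\begin{align}\label{eq:reduction}
\frac12\Reg^\star_{Lm}(\cO\,|\,\cS)\le\Est^\star_{Lm}(\cO\,|\,\cS)\le2L\cdot\Reg^\star_m(\cO\,|\,\cS)+\sqrt{2^{1-L}R}.
\end{align}
For the set of all states on $\mathbb C^d$, $d\ge2$, one may take $\sigma_0=\I/d$ and $R=\log d$.
\end{theorem}

The estimator maintains a hypothesis state $\sigma>0$.
We cannot hope to make $D(\rho\Vert\sigma)$ small, since that would amount to full tomography.
It is enough to approach \emph{some} state that agrees with $\rho$ on $\cO$.
For $\beta>0$, we therefore measure progress by
\begin{align}\label{eq:potential}
F_\beta(\rho,\sigma)\coloneqq\min_\tau\Big\{\|\rho-\tau\|_\cO+\frac1\beta D(\tau\Vert\sigma)\Big\},
\end{align}
where $\tau$ ranges over all density operators.
For very large $\beta$, this quantity is small already at $\sigma=\sigma_0$.
For small $\beta$, it controls $\|\rho-\sigma\|_\cO$.
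We pass from the first regime to the second by halving $\beta$ repeatedly.
Each step uses the following penalty and the associated Gibbs state:
\begin{align}\label{eq:Gibbs}
\psi_{\beta,\sigma}(H)\coloneqq\frac1\beta\log\Tr\exp(\log\sigma+\beta H),\qquad
\sigma^{[\beta H]}\coloneqq\frac{\exp(\log\sigma+\beta H)}{\Tr\exp(\log\sigma+\beta H)} .
\end{align}

\begin{remark}[Related methods]\label{rem:proximal}
Gibbs updates of a hypothesis state are the basis of online learning of quantum states \cite{ACHKN19}, where each update is a small step along one observable.
The update here is an inexact step of the entropic proximal-point method \cite{CZ92}, and it may be large and involve all the observables.
Geometric schedules for the regularization strength are familiar from recursive regularization and localization in stochastic convex optimization \cite{All18,FKT20}.
Their use here depends on Theorem~\ref{thm:selection}: the number of copies needed for a proximal step does not grow with the step size $\beta$.
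\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Given an estimate $\hat\rho$ and a penalty $c$, let $\hat H$ maximize $\Tr[\hat\rho H]-c(H)$ over $\cK$.
By \eqref{eq:seminorm}, $\reg_c(\rho,\hat H)\le2\|\hat\rho-\rho\|_\cO$.
This proves the first inequality in \eqref{eq:reduction}.
We turn to the second.

\medskip
\noindent\textbf{Step 1: Construction of the Estimator.}
Fix $b>\Reg_m^\star(\cO\,|\,\cS)$, and set
\begin{align}
\eta\coloneqq\sqrt{2^{1-L}R},\qquad\beta_t\coloneqq2^{L-t}\eta\quad(0\le t\le L).
\end{align}
Split the copies into $L$ blocks of size $m$.
For $t=0,\dots,L-1$, suppose that $\sigma_t>0$ has been computed from the earlier blocks.
The penalty $c_t\coloneqq\psi_{\beta_t,\sigma_t}$ is known and continuous.
By the choice of $b$, there is a measurement on the next block whose outcome $H_t\in\cK$ satisfies
\begin{align}\label{eq:round}
\E\big[\reg_{c_t}(\rho,H_t)\,\big|\,H_0,\dots,H_{t-1}\big]\le b\qquad\text{for all }\rho\in\cS.
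\end{align}
Perform it, and put $\sigma_{t+1}\coloneqq\sigma_t^{[\beta_tH_t]}>0$.
After the last block, output $\hat\rho\coloneqq\sigma_L$.
Each round has finitely many outcomes, so this procedure is a finite POVM on $Lm$ copies that does not depend on $\rho$.

\medskip
\noindent\textbf{Step 2: Propagation of the Potential.}
Fix $\rho\in\cS$.
Taking $\tau=\rho$ in \eqref{eq:potential} gives
\begin{align}
F_{\beta_0}(\rho,\sigma_0)\le\frac{R}{2^L\eta}=\frac\eta2 .
\end{align}
Since $\beta_{t+1}=\beta_t/2$, Lemma~\ref{lem:halving} below shows that, for every sequence of outcomes,
\begin{align}
F_{\beta_{t+1}}(\rho,\sigma_{t+1})\le F_{\beta_t}(\rho,\sigma_t)+2\reg_{c_t}(\rho,H_t).
\end{align}
Summing over $t$ and using \eqref{eq:round}, we find
\begin{align}\label{eq:final_potential}
\E\,F_\eta(\rho,\sigma_L)\le\frac\eta2+2Lb .
\end{align}

\medskip
\noindent\textbf{Step 3: Error Analysis.}
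For every state $\tau$, Fact~\ref{fact:standard}\ref{item:Pinsker} and the arithmetic--geometric mean inequality give
\begin{align}
\|\rho-\sigma_L\|_\cO\le\|\rho-\tau\|_\cO+\sqrt{2D(\tau\Vert\sigma_L)}
\le\|\rho-\tau\|_\cO+\frac1\eta D(\tau\Vert\sigma_L)+\frac\eta2 .
\end{align}
Minimizing over $\tau$ yields $\|\rho-\sigma_L\|_\cO\le F_\eta(\rho,\sigma_L)+\eta/2$.
With \eqref{eq:final_potential}, this shows $\E\|\hat\rho-\rho\|_\cO\le2Lb+\eta$.
Let $b$ decrease to $\Reg_m^\star(\cO\,|\,\cS)$.
\end{proof}

\begin{lemma}[Entropy halving]\label{lem:halving}
For all density operators $\rho$ and $\sigma>0$, all $\beta>0$, and all $H\in\cK$,
\begin{align}
F_{\beta/2}\big(\rho,\sigma^{[\beta H]}\big)\le F_\beta(\rho,\sigma)+2\reg_{\psi_{\beta,\sigma}}(\rho,H).
\end{align}
\end{lemma}

\begin{proof}
Write $\psi=\psi_{\beta,\sigma}$.
For $G\in\cK$, we have $\log\sigma^{[\beta G]}=\log\sigma+\beta G-\beta\psi(G)\I$.
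Hence every state $\tau$ satisfies
\begin{align}\label{eq:Gibbs_identity}
\frac1\beta D\big(\tau\Vert\sigma^{[\beta G]}\big)=\frac1\beta D(\tau\Vert\sigma)-\Tr[\tau G]+\psi(G).
\end{align}
The minimum of the left-hand side over $\tau$ is zero.
Since $\sigma>0$, the function $D(\cdot\Vert\sigma)$ is continuous and convex.
Thus \eqref{eq:seminorm}, Fact~\ref{fact:standard}\ref{item:minimax}, and \eqref{eq:Gibbs_identity} give
\begin{align}\label{eq:duality}
F_\beta(\rho,\sigma)=\max_{G\in\cK}\min_\tau\Big\{\Tr[(\rho-\tau)G]+\frac1\beta D(\tau\Vert\sigma)\Big\}
=\max_{G\in\cK}\big\{\Tr[\rho G]-\psi(G)\big\}.
\end{align}

Let $\tau^\star$ attain the minimum in \eqref{eq:potential}.
By \eqref{eq:Gibbs_identity},
\begin{align}
\frac1\beta D\big(\tau^\star\Vert\sigma^{[\beta H]}\big)
&=\frac1\beta D(\tau^\star\Vert\sigma)+\Tr[(\rho-\tau^\star)H]-\big(\Tr[\rho H]-\psi(H)\big)\notag\\
&\le F_\beta(\rho,\sigma)-\big(\Tr[\rho H]-\psi(H)\big)\notag\\
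&=\reg_\psi(\rho,H).
\end{align}
The inequality uses $\Tr[(\rho-\tau^\star)H]\le\|\rho-\tau^\star\|_\cO$, and the last line uses \eqref{eq:duality}.
We also have $\|\rho-\tau^\star\|_\cO\le F_\beta(\rho,\sigma)$.
Therefore
\begin{align}
F_{\beta/2}\big(\rho,\sigma^{[\beta H]}\big)\le\|\rho-\tau^\star\|_\cO+\frac2\beta D\big(\tau^\star\Vert\sigma^{[\beta H]}\big)
\le F_\beta(\rho,\sigma)+2\reg_\psi(\rho,H),
\end{align}
as claimed.
\end{proof}

\section{Shadow Tomography and Simultaneous Hypothesis Testing}\label{sec:shadow}

In this section the Hilbert space is separable and may be infinite-dimensional.
We fix a density operator $\sigma_0$ and a number $R\ge\log2$, and consider
\begin{align}
\cS_R\coloneqq\{\rho:D(\rho\Vert\sigma_0)\le R\}.
\end{align}
For $\sigma_0=\I/d$ and $R=\log d$, this is the set of all states on $\mathbb C^d$.

\begin{theorem}[Near-optimal uniform estimation]\label{thm:uniform}
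Let $O_1,\dots,O_M$ be self-adjoint operators of norm at most one, and let $\eps\in(0,1]$.
Put
\begin{align}\label{eq:parameters}
L\coloneqq\left\lceil\log_2\frac{9R}{\eps^2}\right\rceil,\qquad
n\coloneqq L\left\lceil\frac{32L^2\log(2M)}{\eps^2}\right\rceil .
\end{align}
There is a measurement on $n$ copies whose outcome is a density operator $\hat\rho$ such that
\begin{align}\label{eq:uniform}
\E\max_{1\le j\le M}\big|\Tr[O_j\hat\rho]-\Tr[O_j\rho]\big|\le\eps\qquad\text{for all }\rho\in\cS_R .
\end{align}
\end{theorem}

\begin{remark}[Energy constraints]
Let $K\ge0$ be a Hamiltonian with $Z=\Tr\e^{-K}<\infty$, and take $\sigma_0=\e^{-K}/Z$.
Every state with $\Tr[\rho K]\le E$ satisfies $D(\rho\Vert\sigma_0)\le E+\log Z$.
For $q$ bosonic modes with mean total photon number at most $E$, this gives $R=O(E+q)$.
The number of copies is then polylogarithmic in both the energy and the number of modes.
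\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Suppose first that the dimension is finite and $\sigma_0>0$.
Let $\cO=\{O_1,\dots,O_M\}$ and $m=n/L$.
Theorems~\ref{thm:selection} and~\ref{thm:reduction} give
\begin{align}\label{eq:slack}
\Est_n^\star(\cO\,|\,\cS_R)\le2L\sqrt{\frac{2\log(2M)}m}+\sqrt{2^{1-L}R}\le\frac\eps2+\frac{\sqrt2}{3}\eps<0.98\,\eps .
\end{align}
So some measurement has expected error at most $0.98\,\eps$ on $\cS_R$.

In general, let $P$ project onto the span of finitely many eigenvectors of $\sigma_0$ with positive eigenvalues, and let $|v\rangle$ be one of them.
The number $\gamma\coloneqq\Tr[\sigma_0(\I-P)]$ can be made arbitrarily small.
For $\rho\in\cS_R$, put $p\coloneqq\Tr[\rho(\I-P)]$.
If $\gamma=0$, then $p=0$.
Otherwise, data processing under the measurement $\{P,\I-P\}$ gives
\begin{align}\label{eq:tail}
p\log\frac1\gamma\le R+\log2 .
\end{align}
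Consider the channel $\mathcal T(X)\coloneqq PXP+\Tr[X(\I-P)]\,|v\rangle\langle v|$.
Write $\rho-P\rho P=(\I-P)\rho+P\rho(\I-P)$.
By the Cauchy--Schwarz inequality, each term has trace norm at most $\sqrt p$, so $\|\mathcal T(\rho)-\rho\|_1\le2\sqrt p+p$.
By \eqref{eq:tail}, we can choose $P$ so that this is at most $0.02\,\eps$ for all $\rho\in\cS_R$.

The state $\mathcal T(\sigma_0)$ is positive definite on the range of $P$, and $D(\mathcal T(\rho)\Vert\mathcal T(\sigma_0))\le R$.
Apply $\mathcal T$ to each copy, and then use the finite-dimensional estimator for the observables $PO_jP$.
The triangle inequality gives \eqref{eq:uniform}.
\end{proof}

\begin{corollary}[Sample complexity of shadow tomography]\label{cor:shadow}
Let $0\le E_1,\dots,E_M\le\I$ with $M\ge2$, and let $\eps,\delta\in(0,\frac12]$.
There is a measurement on
\begin{align}\label{eq:shadow_copies}
O\left(\frac{\log M}{\eps^2}\cdot\log^3\Big(2+\frac R\eps\Big)\cdot\log\frac1\delta\right)
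\end{align}
copies which, for every $\rho\in\cS_R$, outputs numbers $\hat p_j$ with $\max_j|\hat p_j-\Tr[E_j\rho]|<\eps$ with probability at least $1-\delta$.
The implied constant is universal.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:uniform} to $O_j=2E_j-\I$ with accuracy $\eps/2$.
The expected maximal error in the numbers $\Tr[E_j\hat\rho]$ is at most $\eps/4$.
By Markov's inequality, all errors are below $\eps$ with probability at least $3/4$.
Repeat this independently an odd number $r\ge8\log(1/\delta)$ of times, and take the median for each $j$.
By Hoeffding's inequality \cite{Hoe63}, more than half of the repetitions are accurate for all $j$, except with probability $\e^{-r/8}\le\delta$.
In that case all the medians are accurate.
\end{proof}

\begin{remark}[Optimality]
Full tomography in trace distance uses $O(d^2/\eps^2)$ copies \cite{OW16}.
Combining this with Corollary~\ref{cor:shadow} and the lower bound of \cite{Aar20}, we obtain, for $\eps$ below a universal constant,
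\begin{align}
\Omega\left(\frac{\min\{d^2,\log M\}}{\eps^2}\right)\le n^\star(M,d,\eps)\le O\left(\frac{\min\{d^2,\log M\}}{\eps^2}\cdot\ell^{\,3}\right).
\end{align}
One power of $\ell$ counts the rounds.
The other two arise because each round is run with regret of order $\eps/\ell$.
We do not know whether any growing factor is necessary.
\end{remark}

Applying Corollary~\ref{cor:shadow} to blocks of copies gives a union bound for arbitrary statistical procedures.

\begin{theorem}[Simultaneous testing and estimation]\label{thm:tests}
For $j=1,\dots,M$, let $\{T_{j,1},\dots,T_{j,N}\}$ be a POVM on $s$ copies, where $N\ge2$.
Let $\delta\in(0,\frac12]$.
There is one measurement on
\begin{align}
O\left(s\log(MN)\cdot\log^3(2+sR)\cdot\log\frac1\delta\right)
\end{align}
copies, with outcome $(\hat t_1,\dots,\hat t_M)$, that has the following property.
For every $\rho\in\cS_R$, with probability at least $1-\delta$, the implication
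\begin{align}\label{eq:interval}
\sum_{t=u}^{v}\Tr\big[\rho^{\otimes s}T_{j,t}\big]\ge\frac34\quad\Longrightarrow\quad u\le\hat t_j\le v
\end{align}
holds for all $j$ and all $1\le u\le v\le N$.
\end{theorem}

\begin{remark}[Family-wise error]
Suppose that the $j$th test distinguishes a set of states $\mathcal A_j$ from a set $\mathcal B_j$ with $s$ copies and both error probabilities at most $1/4$.
The case $N=2$ then answers correctly, all at once, every test for which $\rho\in\mathcal A_j\cup\mathcal B_j$.
Nothing is assumed about the other tests.
This proves \eqref{eq:tests0}.
For simple hypotheses at Chernoff distance at least $C$, one can take $s=\lceil(\log4)/C\rceil$ \cite{ACM07}.
Larger $N$ covers discretized estimators of quantities such as entropies, purities, and fidelities of many overlapping subsystems.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
Regard $\rho^{\otimes s}$ as a single system.
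It satisfies $D(\rho^{\otimes s}\Vert\sigma_0^{\otimes s})\le sR$.
Use Corollary~\ref{cor:shadow} with $\eps=1/4$ to estimate the $MN$ numbers
\begin{align}
f_j(t)\coloneqq\sum_{t'\le t}\Tr\big[\rho^{\otimes s}T_{j,t'}\big].
\end{align}
Call the estimates $\hat f_j(t)$, and reset $\hat f_j(N)$ to its known value $1$.
Let $\hat t_j$ be the least $t$ with $\hat f_j(t)\ge1/2$.
With probability at least $1-\delta$, all errors are below $1/4$.
On this event, assume the left-hand side of \eqref{eq:interval}.
For $t<u$ we have $f_j(t)\le1/4$, so $\hat f_j(t)<1/2$.
Also $f_j(v)\ge3/4$, so $\hat f_j(v)>1/2$.
Hence $u\le\hat t_j\le v$.
\end{proof}

\section{Infinite Families and Observable-Independent Measurements}\label{sec:infinite}

We return to finite dimensions.
The resampling measurement does not depend on the observables, and this has two further consequences.
The first is that Dudley's chaining argument \cite{Dud67} applies, since a single measurement serves all scales.

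\begin{theorem}[Chaining bound]\label{thm:chaining}
Let $N_i$ be the least number of operator-norm balls of radius $2^{-i}$, with Hermitian centers, that cover $\cO\cup-\cO$.
For all integers $m,r\ge1$,
\begin{align}\label{eq:chaining}
\Bias_m(\cO)\le2^{1-r}+\frac6{\sqrt m}\sum_{i=1}^r2^{-i}\sqrt{\log N_i}.
\end{align}
Consequently, under the hypotheses of Theorem~\ref{thm:reduction},
\begin{align}\label{eq:chaining2}
\Est^\star_{Lm}(\cO\,|\,\cS)\le2^{2-r}L+\frac{12L}{\sqrt m}\sum_{i=1}^r2^{-i}\sqrt{\log N_i}+\sqrt{2^{1-L}R}.
\end{align}
\end{theorem}

\begin{proof}
For $O\in\cO\cup-\cO$ and $i\ge1$, let $\pi_i(O)$ be a center of the $i$th cover within distance $2^{-i}$ of $O$.
Put $\pi_0(O)=0$ and $N_0=1$.
Then
\begin{align}\label{eq:chain}
O=\sum_{i=1}^r\big(\pi_i(O)-\pi_{i-1}(O)\big)+\big(O-\pi_r(O)\big).
\end{align}
The $i$th increment has norm at most $3\cdot2^{-i}$ and takes at most $N_iN_{i-1}\le N_i^2$ values.

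Fix a finite prior and a map $\theta\mapsto H(\theta)\in\cK$.
Write each $H(\theta)$ as a finite convex combination of elements of $\cO\cup-\cO$, and apply \eqref{eq:chain} to each of them.
This gives $H(\theta)=\sum_{i=1}^rH^{(i)}(\theta)+H'(\theta)$, where $H^{(i)}(\theta)$ lies in the convex hull of the $i$th increments and $\|H'(\theta)\|\le2^{-r}$.
The expectation in \eqref{eq:bias} is linear in the map $H$.
By Proposition~\ref{prop:bias}, $H^{(i)}$ contributes at most $6\cdot2^{-i}\sqrt{(\log N_i)/m}$, while $H'$ contributes at most $2^{1-r}$.
This proves \eqref{eq:chaining}.
Then \eqref{eq:chaining2} follows from \eqref{eq:selection1} and \eqref{eq:reduction}.
\end{proof}

The second consequence is that, for a known prior, the copies can be measured before the observables are chosen.
The measurement is a sequential pretty-good measurement with posterior updates, of the kind studied in \cite{JHL26}.

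\begin{theorem}[One measurement for all families]\label{thm:Bayes}
Fix a finite prior, a state $\sigma_0>0$, and $R>0$ with $\E\,D(\rho_\theta\Vert\sigma_0)\le R$.
On each of $L$ successive blocks of $m$ copies, perform the resampling measurement for the posterior distribution of $\theta$ given the earlier outcomes.
Then, for every fixed family $\cO$, there is a state $\hat\rho$, computed from the $L$ outcomes, such that
\begin{align}
\E\,\|\hat\rho-\rho_\theta\|_\cO\le2L\cdot\Bias_m(\cO)+\sqrt{2^{1-L}R}.
\end{align}
\end{theorem}

\begin{proof}
Let $\hat\theta_0,\dots,\hat\theta_{L-1}$ be the outcomes, and take $\eta$ and $\beta_t$ from the proof of Theorem~\ref{thm:reduction}.
Given $\sigma_t$, put $c_t=\psi_{\beta_t,\sigma_t}$.
Let $H_t$ be a maximizer of $\Tr[\rho_{\hat\theta_t}H]-c_t(H)$ over $\cK$, chosen by a fixed rule, and set $\sigma_{t+1}=\sigma_t^{[\beta_tH_t]}$.
This is classical post-processing of the outcomes.

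Condition on $\hat\theta_0,\dots,\hat\theta_{t-1}$.
Then $c_t$ is fixed, and the next block is in the state $\rho_\theta^{\otimes m}$ with $\theta$ drawn from the posterior.
Applying \eqref{eq:Bayes_regret} to this posterior and averaging gives $\E\,\reg_{c_t}(\rho_\theta,H_t)\le\Bias_m(\cO)$.
Moreover, $\E\,F_{\beta_0}(\rho_\theta,\sigma_0)\le R/\beta_0=\eta/2$.
Steps~2 and~3 in the proof of Theorem~\ref{thm:reduction}, with the expectation now also over $\theta$, give the claim for $\hat\rho=\sigma_L$.
\end{proof}

\appendix

\section{The Tangent Inequality via Joint Convexity}\label{sec:tangent}

A convex function that is homogeneous of degree one dominates each of its directional derivatives.
This device goes back to Lieb's proof of the triple matrix inequality \cite{Lie73}.
We record its form for the relative entropy, including the support conditions needed in Lemma~\ref{lem:one-shot}.

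\begin{proposition}[Tangent inequality]\label{prop:tangent}
Let $X,Y,X',Y'\ge0$ satisfy $\supp X'\subseteq\supp X\subseteq\supp Y$ and $\supp Y'\subseteq\supp Y$.
Assume also that $\supp X'\subseteq\supp Y'$.
Then
\begin{align}
D(X'\Vert Y')\ge\Tr\big[X'(\log X-\log Y)\big]+\Tr[X']-\Tr\big[Y'\,\cD_Y(X)\big].
\end{align}
\end{proposition}

\begin{proof}
By Fact~\ref{fact:standard}\ref{item:convex}, $D$ is subadditive and homogeneous.
Hence, for $u>0$,
\begin{align}\label{eq:quotient}
D(X'\Vert Y')\ge\frac{D(X+uX'\Vert Y+uY')-D(X\Vert Y)}u .
\end{align}
For $u$ near zero, $X+uX'$ is supported and positive definite on $\supp X$, and the same holds for $Y+uY'$ on $\supp Y$.
Both terms of the relative entropy are therefore differentiable at $u=0$, with
\begin{align}
\frac{\dd}{\dd u}\Big|_{u=0}\Tr\big[(X+uX')\log(X+uX')\big]&=\Tr[X'\log X]+\Tr[X'],\\
\frac{\dd}{\dd u}\Big|_{u=0}\Tr\big[(X+uX')\log(Y+uY')\big]&=\Tr[X'\log Y]+\Tr\big[X\,\cD_Y(Y')\big].
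\end{align}
Let $u\searrow0$ in \eqref{eq:quotient}, and use the first identity in \eqref{eq:Dlog_properties}.
\end{proof}

\end{document}
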